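# Near-Optimal Training of Smooth Deep Graph Convolutional Networks with Dropout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Historical activations allow a graph convolutional network (GCN) to be trained from a few sampled neighbors. It has not been known how many epochs such training must take, and the convergence guarantees for these methods exclude dropout. We study $L$-layer networks with $p$ weights and mean aggregation on $n$ nodes, whose layers have three derivatives and all Jacobian products bounded by $\Lambda$. Let $\nu$ be the largest probability, over layers, that two independent random walks from the labeled nodes meet at a node that uses dropout. We give an algorithm that reaches expected gradient norm $\epsilon$ on the dropout objective with
$$\mathrm{poly}(L,\Lambda)\,\epsilon^{-o(1)}\left(\frac n\epsilon+\frac{1+pn\nu}{\epsilon^{3}}\right)$$
layer evaluations. When the layers are black boxes, we prove that every algorithm needs $\Omega(n/\epsilon)$ evaluations even without dropout, and $\Omega(n\nu/\epsilon^3)$ once $n\nu$ exceeds a constant. For any fixed $\delta>0$, the hard networks have constant depth, and their width, $p$ and $\Lambda$ are $O((n/\epsilon)^\delta)$. Up to factors $(n/\epsilon)^{O(\delta)}$, the optimal number of epochs in this regime is therefore $\epsilon^{-1}+\nu\epsilon^{-3}$.

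## 1 Introduction

GCNs (Kipf & Welling, 2017) compute the representation of a node from those of its neighbors. The loss of one node can therefore depend on most of the graph, and stochastic training loses the advantage that it has for a multi-layer perceptron (MLP). Subsampling the neighbors (Hamilton et al., 2017) biases the gradient.

Chen, Zhu & Song (2018) used historical activations as a control variate and proved convergence for any number of sampled neighbors. Their goal was to make a GCN as cheap to train as an MLP. Their work leaves two questions open. First, the receptive field is still exponential in the depth and the constant in the rate depends on the graph, so the true cost of training is undetermined. Second, the theorem does not cover dropout (Srivastava et al., 2014). For dropout they ask for an estimator with the distribution of the exact activations. They construct one that matches two moments when the activations are uncorrelated.

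In this paper, we determine the cost of training with dropout for smooth networks with stable Jacobian products (Sec. 2.1), up to factors that are polynomial in the size of the architecture and subpolynomial in $1/\epsilon$. The graph enters through two numbers, its size $n$ and a collision probability $\nu$. With all nodes labeled and dropout at every node, $\nu=1/n$ on regular graphs, and $\nu$ is large when a few hubs influence most of the loss.

Our algorithm freezes a set of dropout masks, stores the activations, and samples only the *nonlinear remainder* of each layer around its history. One history then serves until the weights have moved a distance $\epsilon^{o(1)}/\mathrm{poly}(L,\Lambda)$, rather than a distance of order $\epsilon$. Apart from the factors above, training takes $\epsilon^{-1}+p\nu\epsilon^{-3}$ passes over the graph and $\epsilon^{-3}$ further layer evaluations.

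Our lower bounds show that neither term in the number of passes can be removed when the layers are black boxes. They apply to all randomized algorithms, with unlimited memory. With the same factors suppressed, the results have three consequences.

- On regular, fully labeled graphs with $n\le\epsilon^{-2}$, a GCN of any depth can be trained at the $\epsilon^{-3}$ rate known for an MLP.
- For larger $n$ this is impossible in general. The graph must be traversed about $1/\epsilon$ times, whereas the cost for an MLP does not grow with $n$.
- Dropout at a single hub can raise the necessary number of epochs from $\epsilon^{-1}$ to $\epsilon^{-3}$.

## 2 Backgrounds

### 2.1 Graph Convolutional Networks with Dropout

Let $P$ be a row-stochastic $n\times n$ propagation matrix with $E$ nonzero entries, and let $w\in\mathbb R^p$ collect the weights. For $l=1,\dots,L$,
$$z_u^1=x_u,\qquad h_u^l=\phi_u^l(w,z_u^l,M_u^l),\qquad z_u^{l+1}=\sum_vP_{uv}h_v^l .$$
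The masks $M_u^l$ are independent, with known laws on finite sets. A mask that is not random means that no dropout is used there. The last layer includes the loss, so $h_u^L$ is a scalar. With $\mu$ the uniform distribution on the labeled nodes, let
$$F_M(w)=\sum_u\mu_uh_u^L,\qquad F(w)=\mathbb E_MF_M(w).$$
We write $|\cdot|$ for Euclidean norms and the associated operator norms. For some $\Lambda\ge2$ we assume the following.

- **(A1)** Each $\phi_u^l$ is $C^3$ in $(w,z)$, with derivatives of orders one to three bounded by $\Lambda$. Changing the mask changes its value by at most $\Lambda$.
- **(A2)** Every product $\partial_z\phi^l\cdots\partial_z\phi^k$ over consecutive layers has norm at most $\Lambda$. Each factor may be taken at any node, weights, input and mask.
- **(A3)** $F(0)-\inf F\le\Lambda$.

(A2) says that backpropagation along a single walk does not explode. It holds if the products of the Lipschitz constants of consecutive layers are at most $\Lambda$.

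The model covers dropout after averaging, $\sigma(W^\top(M\circ z))$, and before averaging, $M\circ\sigma(W^\top z)$, for smooth activations $\sigma$. It does not cover ReLU. The bounds are global, so for these layers the weights and inputs should first be passed through bounded smooth maps, which can be the identity on any prescribed ball. Symmetric normalization reduces to mean aggregation by dividing hidden activations by $\sqrt{d_u/d_{\min}}$, where $d_u$ is the degree. This multiplies $\Lambda$ by at most $(d_{\max}/d_{\min})^{3/2}$.

A *walk* is a sequence $\mathbf v=(v_L,\dots,v_1)$ with $v_L\sim\mu$ and $v_{l-1}\sim P(v_l,\cdot)$. Let $\pi^l$ be the law of $v_l$. The *collision probability* is
$$\nu=\max_l\sum_{v:\ M_v^l\text{ is random}}(\pi_v^l)^2 .$$
Without dropout $\nu=0$. If all nodes of some layer use dropout, then $\nu\ge1/n$.

### 2.2 Stochastic Training

The task is to output $\hat w$ with $\mathbb E|\nabla F(\hat w)|\le\epsilon$. A *layer evaluation* returns the value and Jacobian of one $\phi_u^l$ at a chosen $(w,z,M)$. The *cost* of an algorithm is its expected number of layer evaluations. An epoch is $nL$ evaluations, the cost of one forward pass. For an MLP ($P=I$), SPIDER (Fang et al., 2018) has cost $\mathrm{poly}(L,\Lambda)\,\epsilon^{-3}$ for every $n$.

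### 2.3 Sampling with Historical Activations

The bound of Chen et al. (2018) corresponds to $O(\epsilon^{-4})$ iterations. Noel et al. (2025) extend it to Adam-type updates. Fey et al. (2021) combine histories with subgraph sampling, and Shi et al. (2023) add backward histories and prove an $O(\epsilon^{-6})$ iteration bound. Cong et al. (2021) use snapshots of activations and gradients to obtain $O(\epsilon^{-2})$ iterations. These analyses do not treat dropout or give a lower bound on the cost of training. Without dropout, accelerated full-batch training takes $\tilde O(\epsilon^{-7/4})$ epochs (Carmon et al., 2017).

### 2.4 Multilevel Sampling

A GCN without dropout is a repeatedly nested expectation. Multilevel Monte Carlo can estimate such expectations (Syed & Wang, 2023) and optimize them with $O(\epsilon^{-4})$ scenarios (Şen et al., 2026), without any history. These estimators branch at every layer. Theorem 3 shows that a cost independent of $n$ cannot be polynomial in $L$, $\Lambda$ and the dimensions.

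We use the multilevel Picard recursion (Hutzenthaler et al., 2020; Giles et al., 2019), randomized levels (Rhee & Glynn, 2015) and SPIDER. All three are existing tools. We apply the recursion to a linearization around the history, so that its levels no longer correspond to layers.

## 3 Control Variate Based Algorithm

Throughout, $K=(L\Lambda)^{C_0}$, where $C_0$ is an absolute constant large enough for Propositions 1–3. These are proved in Appendix A. Fix a smooth nonincreasing $\beta:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Put $\beta_a(x)=\beta(|x|/a)$. Its $j$-th derivative has norm $O(a^{-j})$ in every dimension.

### 3.1 Control Variate Based Estimator

Fix the mask $M$ and omit it from the notation. For a walk $\mathbf v$ and inputs $\zeta=(\zeta_1,\dots,\zeta_L)$, define
$$\Gamma_{\mathbf v}(w,\zeta)=\sum_{k=1}^L\Big(\partial_z\phi_{v_L}^L(w,\zeta_L)\cdots\partial_z\phi_{v_{k+1}}^{k+1}(w,\zeta_{k+1})\,\partial_w\phi_{v_k}^k(w,\zeta_k)\Big)^{\!\top}.$$
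Let $z_{\mathbf v}(w)=(z^l_{v_l}(w))_l$ be the exact inputs along the walk.

**Proposition 1.** *We have $\nabla F_M(w)=\mathbb E\,\Gamma_{\mathbf v}(w,z_{\mathbf v}(w))$. The map $\Gamma_{\mathbf v}$ and its first two derivatives are bounded by $L^3\Lambda^6$. Each $z_u^l$ is $L\Lambda^2$-Lipschitz in $w$, and $\nabla F_M$ is $K$-Lipschitz.*

It remains to estimate the inputs. Let $\bar z,\bar h$ be the exact activations at weights $\bar w$, and let $\bar A_v^l=\partial_z\phi_v^l(\bar w,\bar z_v^l)$. The Jacobians are recomputed when needed and are not stored. We work on the ball $\mathcal B=\{|w-\bar w|\le r\}$ with $r\le1$.

For $i=(u,l)$ let $\delta_i(w)=z_u^l(w)-\bar z_u^l$. Then $|\delta_i|\le\rho:=L\Lambda^2r$ on $\mathcal B$. Define the remainder and a clipping map by
$$R_v^k(w,x)=\phi_v^k(w,\bar z_v^k+x)-\bar h_v^k-\bar A_v^kx,\qquad c(x)=\beta_\rho(x)\,x .$$
For $i=(u,l)$ with $l\ge2$, draw $k$ uniformly from $\{1,\dots,l-1\}$ and walk from $v_l=u$ to $v_k$. Set $i'=(v_k,k)$ and
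$$\Psi_i(w,x)=(l-1)\,\bar A_{v_{l-1}}^{l-1}\cdots\bar A_{v_{k+1}}^{k+1}\,R_{v_k}^k(w,c(x)).$$
For $l=1$ set $\Psi_i=0$ and $i'=i$. We will see that
$$\delta_i(w)=\mathbb E\,\Psi_i(w,\delta_{i'}(w)).\tag{1}$$
For $l=2$ this is the estimator of Chen et al. (2018) with one neighbor. For larger $l$, the linear part of all intermediate layers is handled by one walk, and only one input $\delta_{i'}$ is needed recursively.

We solve (1) by the multilevel Picard recursion. Fix an integer $J\ge1$ and let $m=4^{J+1}$. Put $U_i^0=0$, and for $j\ge1$ let
$$U_i^j=\sum_{s=0}^{j-1}\big(\text{average of }m^{j-s}\text{ independent copies of }Y_i^s\big),$$
where
$$Y_i^0=\Psi_i(\cdot,0),\qquad Y_i^s=\Psi_i(\cdot,U_{i'}^s)-\Psi_i(\cdot,U_{i'}^{s-1})\quad(s\ge1).$$
The two terms of $Y_i^s$ share the draw $(\Psi_i,i')$, and every $U$ is a fresh copy. The random choices do not depend on $w$, so these are random functions of $w$.

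To estimate the gradient, draw a walk $\mathbf v$ and a level $s\in\{0,\dots,J\}$ with probability $q_s\propto m^{-s}$. With $\hat z^s=\big(\bar z^l_{v_l}+U^s_{(v_l,l)}\big)_l$, let
$$G=\frac1{q_s}\Big(\Gamma_{\mathbf v}(\cdot,\hat z^s)-\mathbf 1_{s\ge1}\,\Gamma_{\mathbf v}(\cdot,\hat z^{s-1})\Big).\tag{2}$$

### 3.2 Variance Analysis

We need to control both an estimate and its change between two iterates. Fix distinct $w,w'\in\mathcal B$. For a random function $e$, define the Hilbert seminorm
$$\|e\|_*^2=\mathbb E|e(w)|^2+\frac{r^2}{|w-w'|^2}\,\mathbb E|e(w)-e(w')|^2 .$$

**Proposition 2.** *Equation (1) holds on $\mathcal B$. For every fixed draw of $(\Psi_i,i')$ and $\mathbf v$, and all random functions $e$ and $(e_l)_l$,*
$$\|\delta_i\|_*\le Kr,\qquad\|\Psi_i(\cdot,0)\|_*\le Kr,\qquad\|\Psi_i(\cdot,\delta_{i'}+e)-\Psi_i(\cdot,\delta_{i'})\|_*\le Kr\,\|e\|_*,$$
$$\|\Gamma_{\mathbf v}(\cdot,\bar z_{\mathbf v})\|_*\le K,\qquad\|\Gamma_{\mathbf v}(\cdot,z_{\mathbf v}+(e_l)_l)-\Gamma_{\mathbf v}(\cdot,z_{\mathbf v})\|_*\le K\max_l\|e_l\|_* .$$

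Thus (1) is a contraction once $r<1/K$, even though the layers need not be contractions.

### 3.3 Implementation Details

For $\epsilon\le1/2$, the parameters are
$$J=\Big\lceil\sqrt{\log_2(20K/\epsilon)}\Big\rceil,\quad r=\frac{2^{-J}}{4K},\quad\sigma=16K^28^J,\quad B=1+\Big\lceil\frac{Kp\nu\log(1/\epsilon)}{\epsilon^2}\Big\rceil,$$
$$S=\Big\lceil\frac{4\Lambda}{r\epsilon}\Big\rceil,\quad T=\Big\lceil\frac{2Kr}{\epsilon}\Big\rceil,\quad\eta=\frac rT,\quad b_0=\Big\lceil\frac{400\sigma^2}{\epsilon^2}\Big\rceil,\quad b_1=\Big\lceil\frac{b_0}T\Big\rceil .$$
An upper bound on $\nu$ may be used in place of $\nu$.

> **Training with frozen masks.** Start from $\bar w=0$ and run $S$ phases as follows.
>
> 1. Draw $B$ independent masks. For each, run an exact forward pass at $\bar w$ and store the activations. Below, each copy of $G$ uses one of these histories, chosen uniformly.
> 2. Set $w_0=\bar w$, and let $\hat G_0$ be the average of $b_0$ copies of $G(w_0)$.
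> 3. For $t=0,\dots,T-1$, set $w_{t+1}=w_t-\eta\hat G_t/|\hat G_t|$, with $0/0=0$. If $t+1<T$, obtain $\hat G_{t+1}$ by adding to $\hat G_t$ the average of $b_1$ fresh copies of $G(w_{t+1})-G(w_t)$.
> 4. Set $\bar w=w_T$.
>
> Return a uniformly random one of the $ST$ iterates $w_t$ with $t<T$.

The algorithm keeps $B$ histories. Each forward pass takes $O(EL)$ vector operations for aggregation. The other steps access the graph only by drawing neighbors, and they need only products of Jacobians with vectors.

## 4 Theoretical Results

We present three theorems. The first gives the accuracy of the estimator, the second the cost of training, and the third the lower bounds. Theorems 1 and 2 assume (A1)–(A3).

### 4.1 Estimation from a Stale History

**Theorem 1.** *Fix a mask $M$ and its history at $\bar w$. For $J\ge1$ let $r=2^{-J}/(4K)$ and $\sigma=16K^28^J$. For all $w,w'\in\mathcal B$:*

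*(a) $\mathbb E|\bar z_i+U_i^j(w)-z_i(w)|^2\le4^{-Jj}$, and $U_i^j(w)$ costs at most $2L(5m)^j$.*

*(b) $G(w)$ has expected cost at most $8L^25^J$, and*
$$|\mathbb EG(w)-\nabla F_M(w)|\le K2^{-J^2},\qquad\mathbb E|G(w)|^2\le\sigma^2,\qquad\mathbb E|G(w)-G(w')|^2\le\sigma^2|w-w'|^2 .$$

The bias decays like $2^{-J^2}$, while the cost, $\sigma$ and $1/r$ grow only like $2^{O(J)}$. None of them depends on the graph. The proof is in Appendix B.

### 4.2 Convergence Guarantee

**Theorem 2.** *Let $\epsilon\le1/2$. The algorithm of Sec. 3.3 returns $\hat w$ with $\mathbb E|\nabla F(\hat w)|\le\epsilon$. It uses at most*
$$\Theta\cdot\big(\epsilon^{-1}+p\nu\epsilon^{-3}\big)\ \text{ forward passes and }\ \Theta\cdot\epsilon^{-3}\ \text{ further layer evaluations in expectation},$$
*where $\Theta=(L\Lambda)^{O(1)}\,2^{O(\sqrt{\log(1/\epsilon)})}$.*

The guarantee concerns the exact dropout objective $F$. Without dropout, the bound does not depend on $p$. The proof is in Appendix C.

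### 4.3 Lower Bound

Here the algorithm knows the graph, the features and the laws of the masks. It learns about the layers only through evaluations, which may return derivatives of every order.

**Theorem 3.** *There are absolute constants $C,\epsilon_0>0$, and constants $c_q,C_q>0$ for each integer $q\ge1$, with the following property. Let $\epsilon\le\epsilon_0$ and $n\ge2^q$. In each case below there is a family of networks satisfying (A1)–(A3), with mean aggregation on a fixed undirected graph of at most $n$ nodes, and with*
$$L=q+2,\qquad p\le C\log\frac n\epsilon,\qquad\text{width and }\Lambda\ \le\ C_q\Big(n^{1/q}\log\frac n\epsilon\Big)^{C}.$$
*Every randomized algorithm that achieves $\mathbb E|\nabla F(\hat w)|\le\epsilon$ on the whole family has worst-case cost at least*

*(a) $c_q\,n/\epsilon$, for a family without dropout;*

*(b) $c_q\,n\nu_0/\epsilon^3$, for a family with $\nu\le\nu_0$, where $\nu_0\in[2^{q+2}/n,\,1]$ is arbitrary.*

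The proof is in Appendix D. The hard loss has about $1/\epsilon$ stages, and each stage contains a weak hint of where the next one lies. The hint is spread over the nodes by recursive secret sharing (Shamir, 1979), so that reading it costs a constant fraction of a pass. With dropout, the mask of a hub selects a noisy version of the hint, and about $\epsilon^{-2}$ versions must be read in each stage.

Hidden paths and chains are standard in lower bounds for stationary points (Vavasis, 1993; Carmon et al., 2020; Arjevani et al., 2023). Weakly biased signs are also a familiar way to hide a direction; see Peng et al. (2026). Recursive hiding appears in the query lower bound of Andoni et al. (2010). Our construction has to combine these ideas in logarithmic dimension and under (A2).

**Corollary.** *For every $\delta>0$ there are $q$ and $C_\delta$ with the following property. Let $n\ge2^q$, $\epsilon\le\epsilon_0$ and $\nu_0\in[0,1]$, and suppose that $n\nu_0\ge2^{q+2}$ or $n\ge\epsilon^{-2}$. Consider all networks with at most $n$ nodes, $\nu\le\nu_0$, and parameters bounded as in Theorem 3. The optimal worst-case cost on this class is*
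$$n\big(\epsilon^{-1}+\nu_0\,\epsilon^{-3}\big)$$
*up to a factor $C_\delta(n/\epsilon)^\delta$.*

*Proof.* For large $q$, we have $p\,\Theta L=O_\delta((n/\epsilon)^\delta)$. If $n\nu_0\ge2^{q+2}$, then $\epsilon^{-3}\le n\nu_0\epsilon^{-3}$ and both parts of Theorem 3 apply. Otherwise $n\ge\epsilon^{-2}$, so $\epsilon^{-3}$ and $n\nu_0\epsilon^{-3}$ are both $O_q(n/\epsilon)$, and part (a) suffices. ∎

## 5 Handling Dropout

### 5.1 Frozen Masks

Theorem 1(a) compares the estimator with the exact network under the same mask. Suppose that $M$ is random and $w\in\mathcal B$ is fixed. Then the joint law of the estimates at any set of nodes converges to that of the exact inputs, whatever the correlations between the nodes. This provides, to any prescribed mean-square accuracy, an estimator of the kind that Chen et al. (2018) asked for.

During training, however, the weights come to depend on the frozen masks. The following uniform bound controls this dependence.

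**Proposition 3.** *Let $\epsilon\le1/2$, and let $B$ be as in Sec. 3.3. For independent masks $M_1,\dots,M_B$ and any fixed ball $\mathcal B$ of radius at most 1,*
$$\mathbb E\sup_{w\in\mathcal B}\Big|\frac1B\sum_{b=1}^B\nabla F_{M_b}(w)-\nabla F(w)\Big|\le\frac\epsilon{20}.$$

The proof shows that the mask of node $v$ at layer $l$ moves the gradient by at most $\mathrm{poly}(L,\Lambda)\,\pi_v^l$. This is how $\nu$ enters.

### 5.2 Exempting Hubs

Suppose that in each layer $l$, dropout is switched off at the $\lceil p/\epsilon^2\rceil$ nodes with the largest $\pi_v^l$. Every other node has $\pi_v^l\le\epsilon^2/p$, so $\nu\le\epsilon^2/p$. By Theorem 2, the modified model can be trained with $O(\Theta/\epsilon)$ passes on every graph. The number of exempt nodes does not grow with $n$.

## 6 Conclusions

For smooth networks with stable Jacobian products, about $1/\epsilon$ passes over the graph are sufficient for training and, for black-box layers, necessary. Dropout adds about $\nu/\epsilon^3$ passes.

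The bounds match only up to polynomial factors in the architecture and the factor $\epsilon^{-o(1)}$. In particular, we do not know whether the factor $p$ is needed. The hard networks use general node-dependent layers. We have not proved the lower bound for the specific layer $\sigma(W^\top z)$, or under the stronger assumption that the product of the individual layer norms is small. ReLU is not covered. Our constants are not optimized, and we make no empirical claim.

## Appendix A. Proofs of the Propositions

### A.1 Proof of Proposition 1

The chain rule gives
$$\frac{dh_u^l}{dw}=\partial_w\phi_u^l+\partial_z\phi_u^l\sum_vP_{uv}\frac{dh_v^{l-1}}{dw},$$
where the second term is absent for $l=1$. Unrolling this expresses $dh_u^l/dw$ as an expectation, over walks from $u$, of a sum of $l$ products. Each product has norm at most $\Lambda^2$ by (A1) and (A2). This proves the gradient formula and the Lipschitz bound for $z_u^l$.

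Differentiating $\Gamma_{\mathbf v}$ at most twice gives at most $L^3$ terms. Each term has one factor coming from $\partial_w\phi$, at most two other differentiated factors, and at most three runs of undifferentiated Jacobians. Each of these has norm at most $\Lambda$. The Lipschitz bound for $\nabla F_M$ follows by composition. ∎

### A.2 Proof of Proposition 2

We have $h_v^k-\bar h_v^k=\bar A_v^k\delta_{(v,k)}+R_v^k(w,\delta_{(v,k)})$ and $\delta_{(v,1)}=0$. Substituting repeatedly into $\delta_{(u,l)}=\sum_vP_{uv}(h_v^{l-1}-\bar h_v^{l-1})$ gives
$$\delta_{(u,l)}=\mathbb E\sum_{k=1}^{l-1}\bar A^{l-1}_{v_{l-1}}\cdots\bar A^{k+1}_{v_{k+1}}R^k_{v_k}(w,\delta_{(v_k,k)}).$$
Since $c(\delta_{i'})=\delta_{i'}$ on $\mathcal B$, this is (1).

The functions $\delta_i$ and $\Psi_i(\cdot,0)$ vanish at $\bar w$ and are $L\Lambda^2$-Lipschitz. This gives the first two bounds. The bound on $\Gamma_{\mathbf v}(\cdot,\bar z_{\mathbf v})$ follows from Proposition 1.

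For the other two bounds, let $\Phi(w,x)$ be a map with $|\partial_x\Phi|\le a_1$ whose derivative $\partial_x\Phi$ is $a_2$-Lipschitz. Let $\delta$ be deterministic and $a_3$-Lipschitz, and put $D=\Phi(\cdot,\delta+e)-\Phi(\cdot,\delta)$. Then $|D(w)|\le a_1|e(w)|$.

Replacing $e(w')$ by $e(w)$ in $D(w')$ changes it by at most $a_1|e(w)-e(w')|$. The result differs from $D(w)$ by
$$\int_0^1\big[\partial_x\Phi(w,\delta(w)+te(w))-\partial_x\Phi(w',\delta(w')+te(w))\big]e(w)\,dt,$$
which has norm at most $a_2(1+a_3)|w-w'|\,|e(w)|$. Hence
$$\|D\|_*\le\big(a_1+r\,a_2(1+a_3)\big)\|e\|_* .\tag{3}$$
For $\Phi=\Gamma_{\mathbf v}$, all three constants are polynomial in $L$ and $\Lambda$, and $\|(e_l)_l\|_*\le\sqrt L\max_l\|e_l\|_*$.

For $\Phi=\Psi_i$, note that $|c|\le2\rho$, $|c'|=O(1)$ and $|c''|=O(1/\rho)$. By (A1), on $\mathcal B$,
$$|\partial_xR_v^k(w,c(x))|\le\Lambda(r+2\rho)\le3\Lambda\rho,$$
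and the second derivatives of $R_v^k$ are at most $\Lambda$. The matrix in front of $R_v^k$ has norm at most $L\Lambda$. Thus $a_1=O(L\Lambda^2\rho)$ and $a_2=O(L\Lambda^2)$, because the factor $1/\rho$ in $c''$ is multiplied by $3\Lambda\rho$. Now (3) gives the factor $Kr$. ∎

### A.3 Proof of Proposition 3

Change the single mask $M_v^k$. Then $h_v^k$ changes by at most $\Lambda$, and no other activation in layers $1,\dots,k$ changes. For $l>k$, the change in $h_u^l$ is an average of Jacobians $\partial_z\phi_u^l$ applied to the change in $z_u^l$. By multilinearity, products of such averages also satisfy (A2). Therefore $z_u^l$ changes by at most $\Lambda^2(P^{l-k})_{uv}$. The average of this bound over $u\sim\pi^l$ is $\Lambda^2\pi_v^k$.

Now apply Proposition 1. Walks with $v_k=v$ have probability $\pi_v^k$, and $\Gamma_{\mathbf v}$ is bounded on them. On the other walks $\Gamma_{\mathbf v}$ is unchanged as a function, and it is Lipschitz. So $\nabla F_M(w)$ changes by at most $K_1\pi_v^k$, where $K_1=(L\Lambda)^{O(1)}$. We choose $K_1$ so that it also bounds the Lipschitz constant of $\nabla F_M$.

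Let $X(w)$ be the deviation in the statement. For a unit vector $a$, the variable $\langle a,X(w)\rangle$ is a centered function of independent masks. Its bounded differences have squares summing to at most $V=LK_1^2\nu/B$. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb Ee^{\lambda\langle a,X(w)\rangle}\le e^{\lambda^2V/8}\quad\text{for all }\lambda .$$
So the expected maximum of $N$ such variables is at most $\sqrt{V\log N/2}$.

Take a $\frac12$-net of the unit sphere with at most $5^p$ points, and a $\tau$-net of $\mathcal B$ with at most $(3/\tau)^p$ points. Then
$$\mathbb E\sup_{\mathcal B}|X|\le\sqrt{2Vp\log(15/\tau)}+2K_1\tau .$$
With $\tau=\epsilon/(80K_1)$ and $C_0$ large enough, each term is at most $\epsilon/40$. ∎

## Appendix B. Proof of Theorem 1

Put $\theta=2^{-J}$, so that $Kr=\theta/4$ and $m\theta^2=4$. Let $e_j=\max_i\|U_i^j-\delta_i\|_*$. We show by induction that $e_j\le\theta^j$. Proposition 2 gives $e_0\le Kr\le1$.

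The levels telescope, so $\mathbb EU_i^j=\mathbb E\Psi_i(\cdot,U_{i'}^{j-1})$. By (1) and Proposition 2, the bias has seminorm at most $(\theta/4)e_{j-1}\le\theta^j/4$. Also $\|Y_i^0\|_*\le1/2$, and for $1\le s<j$,
$$\|Y_i^s\|_*\le\tfrac\theta4(e_s+e_{s-1})\le\tfrac12\theta^s .$$
The copies are independent and the seminorm is Hilbertian. Therefore
$$e_j^2\le\frac{\theta^{2j}}{16}+\sum_{s=0}^{j-1}\frac{\theta^{2s}}{4m^{j-s}}\le\theta^{2j}\Big(\frac1{16}+\frac1{12}\Big)\le\theta^{2j}.$$

Let $c_j$ be the number of evaluations of maps $\Psi$ in $U_i^j$. Then $c_0=0$ and, by induction,
$$c_j\le m^j+\sum_{s=1}^{j-1}m^{j-s}(2+c_s+c_{s-1})\le m^j\Big(1+4\sum_{s=1}^{j-1}5^s\Big)\le(5m)^j .$$
Each takes at most $2L$ layer evaluations. This proves (a).

For (b), the levels in (2) telescope to $\mathbb EG=\mathbb E\Gamma_{\mathbf v}(\cdot,\hat z^J)$. By Propositions 1 and 2, the bias is at most $K\theta^J=K2^{-J^2}$.

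For $s\ge1$, the difference in (2) has seminorm at most $2K\theta^{s-1}$. Since $m^{-s}/2\le q_s\le m^{-s}$,
$$\|G\|_*^2\le2K^2+\sum_{s=1}^J8K^2\theta^{2s-2}m^s=2K^2+8K^24^J\sum_{s=1}^J4^s\le16K^216^J=(\sigma r)^2 .$$
This gives both second-moment bounds. Level $s$ costs at most $6L^2(5m)^s$, so the expected cost is at most $6L^2\sum_{s\le J}5^s\le8L^25^J$. ∎

## Appendix C. Proof of Theorem 2

Consider one phase. Condition on its starting point and its masks, and let $\bar G(w)=\mathbb EG(w)$. The moment bounds of Theorem 1(b) also hold for the uniform mixture of the $B$ estimators. All iterates of the phase lie in $\mathcal B$, because $T\eta=r$.

The sequence $\hat G_t-\bar G(w_t)$ is a martingale. Hence
$$\mathbb E|\hat G_t-\bar G(w_t)|^2\le\frac{\sigma^2}{b_0}+\frac{T\sigma^2\eta^2}{b_1}\le\frac{\sigma^2(1+r^2)}{b_0}\le2\Big(\frac\epsilon{20}\Big)^2 .$$
By the choice of $J$, the function $\bar G$ is within $\epsilon/20$ of $B^{-1}\sum_b\nabla F_{M_b}$ everywhere on $\mathcal B$. The masks are independent of $\bar w$, so Proposition 3 applies. Together these bounds give $\mathbb E|\hat G_t-\nabla F(w_t)|\le\epsilon/5$.

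Since $\nabla F$ is $K$-Lipschitz,
$$F(w_{t+1})\le F(w_t)-\eta|\nabla F(w_t)|+2\eta|\hat G_t-\nabla F(w_t)|+K\eta^2/2 .$$
Sum over all $ST$ steps. Using (A3) and $\eta\le\epsilon/(2K)$,
$$\mathbb E|\nabla F(\hat w)|\le\frac\Lambda{Sr}+\frac{2\epsilon}5+\frac{K\eta}2\le\frac\epsilon4+\frac{2\epsilon}5+\frac\epsilon4<\epsilon .$$

There are $SB$ forward passes. A phase evaluates $G$ at most $b_0+2Tb_1\le5b_0$ times, because $T\le b_0$. So the remaining expected cost is at most $40Sb_0L^25^J$. Finally,
$$J\le1+\sqrt{\log_2(20K)}+\sqrt{\log_2(1/\epsilon)},$$
so the factors $2^{O(J)}$ and $\log(1/\epsilon)$ are absorbed into $\Theta$. ∎

## Appendix D. Proof of Theorem 3

The notation of this appendix is separate from that of Sec. 3, except for $\beta_a$. Let $\alpha\in(0,1]$ be the absolute constant chosen in Sec. D.1. Put
$$\lambda=64\epsilon/\alpha,\qquad T=\lfloor1/\lambda\rfloor,\qquad k=\lceil C'\log(n/\epsilon)\rceil,$$
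where $C'$ is a large absolute constant. We take $\epsilon_0$ small enough that $\lambda\le1/8$.

### D.1 A Chain in Logarithmic Dimension

The weights are $w=(t,y^0,y^1,y^2)\in\mathbb R^{1+3k}$. Write $y_j=y^{j\bmod3}$. The *keys* $\kappa_0,\dots,\kappa_T$ lie in $\{\pm k^{-1/2}\}^k$. The key $\kappa_0$ is fixed, and the others are independent and uniform. For $0\le j\le T$ define
$$d_j=|y_j-\kappa_j|,\quad\ell_j=\beta_{1/16}(y_j-\kappa_j),\quad g_j=\beta_{1/8}(y_j-\kappa_j),\quad u_j=\beta_3(y_j)\,(49-d_j^2).$$
Then $0\le u_j\le49$. Put $g_{-1}=1$, $u_{-1}=0$ and $V(y)=(1-\beta_1(y))|y|$.

Choose the following smooth functions of $t$, with derivatives of orders one to three bounded by absolute constants.

- $\psi_0,\dots,\psi_T\ge0$ sum to 1. On $[j,j+1]$ only $\psi_j$ and $\psi_{j+1}$ are nonzero. Also $\psi_0=1$ for $t\le0$, and $\psi_T=1$ for $t\ge T$.
- For $0\le j<T$, the window $\omega_j\in[0,1]$ equals 1 on $[j,j+1]$ and is supported in $[j-\frac14,j+\frac54]$. The window $\omega_{-1}\in[0,1]$ equals 1 for $t\le0$ and 0 for $t\ge\frac14$.
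- $A$ vanishes for $t\le-3$ and is constant for $t\ge T+1$. It satisfies $0\le A'\le2$, with $A'=2$ on $[-2,T]$.

With $\chi=\sum_j\psi_j\ell_j$, define
$$H(w)=\sqrt{1+(t+1)^2}+\sum_{i=0}^2V(y^i)-A(t)\chi-\alpha\sum_{j=-1}^{T-1}\omega_j(t)\big(g_ju_{j+1}+g_{j+1}u_j\big).$$
At most two windows are active at any $t$. Choose $\alpha$ so that the last term has $t$-derivative at most $1/4$ in absolute value.

**Lemma 1.** *$|\nabla H(w)|\ge\alpha/8$, unless $t\ge T$ and $d_T<1/8$.*

*Proof.* At a fixed $t$, at most three consecutive keys occur in $H$, and they belong to different variables $y^i$. Let $\kappa_j$ be one of them, and move $y_j$ at unit speed along the ray away from $\kappa_j$.

The nonnegative functions $\ell_j$ and $g_j$ do not increase. When $|y_j|\ge1$ we have $\langle y_j,y_j-\kappa_j\rangle\ge0$, so $V(y_j)$ does not decrease and $u_j$ does not increase. This is also true when $|y_j|\le1$, where $V=0$ and $\beta_3=1$. Hence no term of $H$ decreases.

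If $|y_j|\le3$, then $u_j$ has slope at most $-2d_j$. If $|y_j|\ge3$, then $V$ has slope at least $(|y_j|-1)/(|y_j|+1)\ge1/2$. This proves the following.

(∗) *If $d_j\ge1/16$ and some factor $\omega g$ multiplying $u_j$ in $H$ equals 1, then $|\nabla H|\ge\alpha/8$.*

We now consider three ranges of $t$.

*Case $t\le0$.* Here $\omega_{-1}g_{-1}=1$, so (∗) applies unless $d_0<1/16$. In that case $\chi=1$ and $\partial_t\chi=0$. For $t\ge-2$ we get $\partial_tH\le1-2+\frac14$. For $t\le-2$ we get $\partial_tH\le-2^{-1/2}+\frac14$.

*Case $t\in[j,j+1]$ with $0\le j<T$.* If $d_j,d_{j+1}\ge1/8$, then $\chi=\partial_t\chi=0$, and $\partial_tH\ge2^{-1/2}-\frac14$. If $d_j,d_{j+1}\le1/16$, then $\chi=1$ and $\partial_t\chi=0$, and $\partial_tH\le-\frac34$. Otherwise one distance is below $1/8$ and the other is above $1/16$. The first index has $g=1$, and $\omega_j=1$, so (∗) applies to the second.

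*Case $t\ge T$ and $d_T\ge1/8$.* Here $\chi=\partial_t\chi=0$, and $\partial_tH\ge2^{-1/2}-\frac14$. ∎

Since $|\kappa_j|=1$, we have $u_j=\beta_3(y_j)\big(48-|y_j|^2+2\langle y_j,\kappa_j\rangle\big)$. For $0\le j<T$, remove the inner product from $u_{j+1}$ in the term $g_ju_{j+1}$ of $\lambda H$. Call the resulting function $f_0$. For $o^0,o^1\in\mathbb R^k$ define
$$f(w,o)=f_0(w)-2\alpha\sum_{j=0}^{T-1}\omega_j(t)\,g_j\,\beta_3(y_{j+1})\,\langle y_{j+1},o^{j\bmod2}\rangle .$$
If $o^{j\bmod2}=\lambda\kappa_{j+1}$ whenever $\omega_jg_j\ne0$, then $f=\lambda H$.

Note that $\lambda A=O(1)$. So for $|o^0|,|o^1|\le1$, the derivatives of $f$ of orders one to three are $O(1)$. Also $f\ge-O(1)$ and $f(0,o)=O(1)$.

The network will supply a *hint* $\xi_{j+1}(M)$ in place of $\lambda\kappa_{j+1}$.

- In case (a), $M$ takes a single value and $\xi_j(M)=\lambda\kappa_j$. Put $N_0=1$.
- In case (b), $M$ ranges over $\{0,1\}^b$ with $b=\lceil C'\log(1/\epsilon)\rceil$. Given the keys, all coordinates of all $\xi_j(M)\in\{\pm k^{-1/2}\}^k$ are independent, and $\mathbb E\,\xi_j(M)=\lambda\kappa_j$. Put $N_0=\lfloor1/(16\lambda^2)\rfloor$.

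In both cases a hint is determined by $k$ signs and a known amplitude.

### D.2 Sharing a Hint over the Graph

Let $s\ge1$ be an integer, chosen in Sec. D.4. Put $D=2s$, and take a prime $Q\in(D,2D]$.

To share a sign $X(\varnothing)\in\{\pm1\}\subset\mathbb F_Q$, proceed recursively. For each string $\mathbf a$ over $[D]$ of length less than $q$, draw an independent uniform polynomial of degree less than $s$ with constant term $X(\mathbf a)$. Let $X(\mathbf a,a)$ be its value at $a\in[D]$. The *shares* are the values $X(u)$ for $u\in[D]^q$.

**Lemma 2.** *The joint law of any fewer than $\tau:=s^q$ shares does not depend on $X(\varnothing)$.*

*Proof.* We use induction on $q$, the case $q=0$ being vacuous. At most $s-1$ of the first-level subtrees contain $s^{q-1}$ or more of the chosen shares. In each of the other subtrees, the law of the chosen shares does not depend on the root of that subtree. The subtrees are independent given their roots. Finally, any $s-1$ of the roots are jointly uniform, whatever the value of $X(\varnothing)$. ∎

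Share each sign of each hint independently. *Table $j$* holds the shares of the hints $\xi_{j+1}(M)$. Its *entry* $(M,u)$ consists of the $k$ shares at position $u$.

**The graph.** A component has vertex set $[D]^q$. Two vertices are adjacent when they differ in exactly one coordinate, and every vertex has a self-loop. These vertices are the labeled ones. In case (b) the component also has a hub, adjacent to all its vertices. All labeled vertices have the same degree $\gamma\le q(D-1)+2$. If there are several components, they use the same tables.

**Layer 1.** In case (b), each hub outputs its own uniform mask $M\in\{0,1\}^b$. This is dropout of rate $1/2$ applied to an all-ones feature vector. All other nodes output 0, and hubs output 0 in the later layers. There are no other random masks. In case (a), all nodes output 0 and we take $M=0$. In both cases a labeled node receives $M/\gamma$.

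**Layer 2.** There are $2k$ channels, indexed by a parity $e\in\{0,1\}$ and a sign position $i\in[k]$. Each channel is a space $(\mathbb R^Q)^D$ with $D$ blocks. Let $\mathbf e_x$ be the unit vector of $\mathbb R^Q$ indexed by $x\in\mathbb F_Q$.

Let $\tilde g_j=\beta_{1/4}(y_j-\kappa_j)$. Let $\tilde\omega_j$ be a smooth window, with bounded derivatives as before, that equals 1 on the support of $\omega_j$ and is supported in $(j-\frac12,j+\frac32)$. In channel $(e,i)$, node $u$ writes into block $u_q$ the vector
$$\sum_{\substack{0\le j<T\\ j\equiv e\ (\mathrm{mod}\ 2)}}\tilde\omega_j(t)\,\tilde g_j\sum_M\beta_{1/5}(\gamma z-M)\,\mathbf e_{X_{j,M,i}(u)},$$
where $X_{j,M,i}(u)$ is the $i$-th share in entry $(M,u)$ of table $j$. Locally, at most one term of this sum is nonzero. If $\omega_jg_j\neq0$ and $z=M/\gamma$, then each channel of parity $j\bmod 2$ carries exactly $\mathbf e_{X_{j,M,i}(u)}$.

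**Layers $3,\dots,q+2$.** These undo the sharing for $m=q,\dots,1$, separately in each channel. Suppose that every labeled node $v$ has written $\mathbf e_{X(v_1,\dots,v_m)}$ into block $v_m$. For $a\ne u_m$, only one neighbor of $u$ has $m$-th coordinate $a$. So block $a$ of the input of $u$ is
$$z_a=\gamma^{-1}\mathbf e_{X(u_1,\dots,u_{m-1},a)} .$$

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac34]$ and has $\vartheta(1)=1$. For polynomials $c$ of degree less than $s$, define
$$\sigma_c(z)=\frac1{D-1}\sum_{a\ne u_m}\beta_{1/5}(\gamma z_a-\mathbf e_{c(a)}),\qquad\mathrm{Dec}(z)=\sum_c\vartheta(\sigma_c(z))\,\mathbf e_{c(0)} .$$
Two distinct polynomials agree at no more than $s-1<(D-1)/2$ points, and the bumps around distinct unit vectors are disjoint. Hence $\sigma_c+\sigma_{c'}<3/2$ for all $z$ when $c\ne c'$. So locally at most one term of $\mathrm{Dec}$ is nonzero. On the inputs above, $\mathrm{Dec}(z)=\mathbf e_{X(u_1,\dots,u_{m-1})}$.

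If $m\ge2$, node $u$ writes $\mathrm{Dec}(z)$ into block $u_{m-1}$. If $m=1$, it takes the inner product of $\mathrm{Dec}(z)$ with $\mathbf e_1-\mathbf e_{-1}$ in each channel. It multiplies these numbers by the known amplitude to form $o^0,o^1$, and outputs $f(w,o)$. For every input, $|o^0|,|o^1|\le1$.

Thus $o^{j\bmod2}=\xi_{j+1}(M)$ whenever $\omega_jg_j\ne0$. The other terms of the sum in $f$ vanish regardless of $o$.

**The assumptions.** At every point $z$, the derivative of $\mathrm{Dec}$ in a direction $x$ has norm at most
$$O\Big(\frac\gamma{D-1}\Big)\sum_a|x_a|=O(q)\sum_a|x_a| .$$
So, in each channel, the Jacobians of layers $3,\dots,q+1$ have norm $O(q)$ with respect to the norm $\sum_a|x_a|$. This norm is within a factor $\sqrt D$ of the Euclidean norm. The Jacobians are block diagonal across channels. Hence their products have Euclidean norm $O_q(\sqrt D)$; the factor $\sqrt D$ is paid only once.

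The first three derivatives of each single layer are at most $(\gamma k)^{O(1)}$. A change of mask moves an output by at most $\sqrt b$. The widths are $O(kD^2)$. So (A1)–(A3) hold for every choice of keys and tables, with $\Lambda=O_q((Dk)^{O(1)})$ and an absolute exponent.

**The objective.** In case (a), $F=\lambda H$. In case (b), let $\bar\xi_j$ be the average of $\xi_j(M)$ over $M$. Since $f$ is affine in $o$,
$$|\nabla F-\lambda\nabla H|\le O(1)\max_j|\bar\xi_j-\lambda\kappa_j| .$$
We have $\mathbb E|\bar\xi_j-\lambda\kappa_j|^2\le2^{-b}$. By Markov's inequality and a union bound, the right side above is at most $4\epsilon$ with probability at least $7/8$. Also $\lambda\alpha/8=8\epsilon$. In both cases, Lemma 1 therefore shows that with probability at least $7/8$,
$$|\nabla F(w)|\ge4\epsilon\quad\text{for all }w\text{ with }d_T\ge1/8 .\tag{4}$$

### D.3 The Stages Cannot Be Skipped

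Say that $w$ *hits* $j$ if $d_j\le1/2$. Any two keys within distance $1/2$ of a common point have inner product at least $1/2$. By Hoeffding's inequality, a point independent of $\kappa_j$ hits $j\ge1$ with probability at most $e^{-k/8}$.

A query to layer 2 at a labeled node $u$ *reads* entry $(M,u)$ of table $j$ if $t$ is in the support of $\tilde\omega_j$ and $|\gamma z-M|<1/2$. A query reads at most two entries. Its answer, including all derivatives, depends on no other entries.

**Lemma 3.** *An algorithm that makes at most $N=\lfloor T\tau N_0/4\rfloor$ queries outputs a point that hits $T$ with probability at most $1/8$.*

*Proof.* Fix the random choices of the algorithm, and regard its output as one further query that reads nothing.

For $0\le j<T$, let $\mathcal R_j$ be its run against the oracle in which $\ell_i$, $g_i$ and $\tilde g_i$ are replaced by zero for all $i>j$. This oracle depends only on $\kappa_0,\dots,\kappa_j$ and on tables $0,\dots,j$. It depends on $\kappa_{j+1}$ only through table $j$. The real run makes the same queries as $\mathcal R_j$, up to and including the first query that hits an index greater than $j$.

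We define two bad events for each $j$.

*The first bad event* is that $\mathcal R_j$ hits some $i\ge j+2$. The run is independent of these keys, so this event has probability at most $(N+1)Te^{-k/8}$.

*The second bad event* is that a query of $\mathcal R_j$ hits $j+1$ while the earlier queries have read fewer than $\tau N_0$ distinct entries of table $j$. To bound its probability, condition on $\kappa_0,\dots,\kappa_j$ and on tables $0,\dots,j-1$. We simulate table $j$ as follows.

For each $M$, draw the first $\tau-1$ distinct entries requested, one at a time, from their conditional laws. By Lemma 2, these laws do not depend on the hint. When a $\tau$-th entry is requested for that $M$, obtain the hint, and from then on draw the entries conditionally on it. The hints are independent and identically distributed given $\kappa_{j+1}$, so each hint obtained can be taken as the next sample of an i.i.d. sequence. Before $\tau N_0$ entries have been read, fewer than $N_0$ samples are used.

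In case (a), no sample is used. The event then has probability at most $(N+1)e^{-k/8}$.

In case (b), compare with the experiment in which the $N_0$ samples are uniform and independent of $\kappa_{j+1}$. There the event has probability at most $(N+1)e^{-k/8}$. The likelihood ratio between the two experiments has second moment
$$(1+\lambda^2)^{kN_0}\le e^{k/16}.$$
By the Cauchy–Schwarz inequality, the true probability is at most $\sqrt{N+1}\,e^{-k/32}$.

We will have $\tau\le n$, so $N\le n\epsilon^{-3}$. For $C'$ large enough, the $2T$ bad events therefore have total probability at most $1/8$.

Suppose that none of them occurs and that the real run hits $T$. For each $0\le j<T$, consider its first query that hits an index greater than $j$. This is also a query of $\mathcal R_j$, so it hits $j+1$, and at least $\tau N_0$ entries of table $j$ were read before it. In total, at least $T\tau N_0>2N$ entries are read. This is impossible. ∎

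### D.4 Completing the Proof

By (4) and Lemma 3, an algorithm limited to $N$ queries has $|\nabla F(\hat w)|\ge4\epsilon$ with probability at least $3/4$, over the random network.

Suppose that an algorithm has expected cost at most $(N+1)/4$ on every member of the family. It exceeds $N$ queries with probability at most $1/4$. So, averaged over the family, $\mathbb E|\nabla F(\hat w)|\ge2\epsilon$, and the algorithm fails on some member. The worst-case cost of a correct algorithm is therefore at least $T\tau N_0/16$.

For (a), use one component with $s=\lfloor n^{1/q}/2\rfloor$. It has at most $n$ nodes, and $\tau\ge n/4^q$. The bound is $\Omega_q(n/\epsilon)$.

For (b), use $\lceil1/\nu_0\rceil\le2/\nu_0$ components with $s=\lfloor(n\nu_0/4)^{1/q}/2\rfloor\ge1$. Each has $D^q+1\le n\nu_0/2$ nodes, so there are at most $n$ nodes in total. Every $\pi^l$ gives the components equal mass, so $\nu\le\nu_0$. Moreover $\tau\ge n\nu_0/4^{q+1}$ and $N_0=\Omega(\epsilon^{-2})$. The bound is $\Omega_q(n\nu_0/\epsilon^3)$.

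In both cases $D\le n^{1/q}$ and $p=1+3k$, which gives the stated bounds on the architecture. ∎
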